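# Optimal convergence rates for gradient methods tuned by residual ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Pollock, Xue, and Zhu proposed tuning first-order methods from observed ratios of residual norms, so that the strong convexity parameter $\mu$ is not needed. For quadratics scaled so that the smoothness constant is at most one, their guarantee for a computable rule is the gradient descent rate $1-\mu$. We prove that their adaptive Nesterov method, driven by the ratio of the last two residual norms, converges globally at the optimally tuned rate $1-\sqrt\mu$. The bound is independent of the dimension and is sharp up to an absolute constant at every iteration. In the worst case it is better than Nesterov's method with the optimal constant momentum, by a factor that grows with the iteration count. If the averaged estimators are capped by the latest ratio, then every finite window gives acceleration and the estimates converge to $1-\sqrt\mu$. We also obtain the rate $(1-\mu)/(1+\mu)$ for adaptive gradient descent, and local acceleration for nonquadratic objectives.

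## 1. Introduction

Consider minimizing a $\mu$-strongly convex function $f:\mathbb R^n\to\mathbb R$ whose gradient is $L$-Lipschitz. An upper bound on $L$ is usually available, so we rescale to have $L\le1$ and write $\kappa=1/\mu$. Gradient descent (GD) needs $O(\kappa\log(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$. Nesterov's accelerated gradient method (NAG) reduces $\kappa$ to $\sqrt\kappa$, but its momentum depends on $\mu$, which is hard to estimate.

Restart schemes remove this dependence at the cost of a constant factor [12, 14], and several recent methods avoid restarts. NAG-free [5] estimates $\mu$ from gradient differences. It has the GD rate globally and accelerates locally under additional assumptions. The method of Benedetti et al. [4] uses the optimal value and reduces the objective gap like $\exp(-ck/\sqrt\kappa)$ with $c=0.085$; see also [3]. Kuruzov et al. [11] obtain an unspecified absolute $c>0$ without the optimal value.

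On quadratics, conjugate gradients attain the Chebyshev rate, which is faster than that of NAG, through exact line searches. A Polyak-step method [6] does the same using the optimal value. For Fletcher–Reeves momentum with a fixed step, Wang and Ye [16] prove a bound whose prefactor involves the condition number of the basis of past residuals, which is not controlled a priori.

Another approach is to read the parameters from the observed convergence rate. It appears in adaptive Chebyshev iteration [7], online inertia [9], and the power method with dynamic momentum [2]. Hu, Pollock, Xue, and Zhu [8] gave a particularly simple version for

$$f(x)=\tfrac12x^TAx-b^Tx,\qquad A=A^T,\qquad 0<\mu=\lambda_{\min}(A)\le\lambda_{\max}(A)=L\le1. \tag{1.1}$$

Given an estimate $\rho$ of the rate, they use the step $1+\rho$ in GD and the momentum $\rho/(2-\rho)$ in NAG. For GD with residual ratios they prove the rate $1-\mu$ [8, Lemma 2.4]. For NAG they prove $\rho_k\to1-\sqrt\mu$ when $\rho_k$ is the exact spectral radius of the current iteration matrix [8, Theorem 2.8]. That radius depends on the unknown $\mu$. They leave the analysis of NAG with observed ratios open.

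In this work we show that observed ratios suffice. Our main result, Theorem 2.5, states that with $r_k=-\nabla f(x_k)$ and $\rho_k=\|r_k\|/\|r_{k-1}\|$, adaptive NAG satisfies

$$\sum_{j\ge k}\|r_j\|^2\le 64\sqrt\kappa\,(1-\sqrt\mu)^{2k}\|r_0\|^2\qquad(k\ge0)$$

for every problem (1.1) and every starting point. The constant $64$ cannot be replaced by a number below $1/2$. In the notation above this gives $c=2$ on quadratics, with no restart, line search, function value, or tuning constant. To our knowledge, it is the first proof of acceleration for a computable rule in the framework of [8].

Section 2 presents the algorithms and their analysis on quadratics. Section 3 treats nonlinear problems near a minimizer, and Section 4 states what remains open.

## 2. Adaptive Algorithms

Assume $\mu<1$, and set

$$B=I-A,\qquad \nu=1-\mu,\qquad \rho_*=1-\sqrt\mu,\qquad a_k=\|r_k\|,\qquad q_k=a_k/a_{k-1}.$$

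A method stops if a residual vanishes. Later residuals are then taken to be zero, and all arguments concern the preceding indices.

Fix a window $l\in\{1,2,\dots,\infty\}$ and put $m=\min\{k,l\}$. The case $l=\infty$ is called $l=k$ in [8]. That paper uses the following estimators in its experiments, the first for GD and the second for NAG:

$$\hat\rho_k=(a_k/a_{k-m})^{1/m}, \tag{2.1}$$

$$\hat\rho_k=(N_k/N_{k-m})^{1/m},\qquad N_k=(a_k^2+a_{k-1}^2)^{1/2}. \tag{2.2}$$

We take $a_{-1}=a_0$. Table 1 lists the convergence factors.

**Table 1.** Convergence factors for computable rules on (1.1).

| Method | Estimate | In [8] | Here |
|---|---|---|---|
| GD | (2.1) | $1-\mu$ | $\frac{1-\mu}{1+\mu}$ (Theorem 2.1) |
| NAG | $q_k$ | none | $1-\sqrt\mu$ (Theorem 2.5) |
| NAG | $\min\{\hat\rho_k,q_k\}$ | none | $e^{-\sqrt\mu/(2l+4)}$, and $1-\sqrt\mu$ in the limit (Theorem 2.7) |
| NAG | (2.2), $l=\infty$ | none | $1-\sqrt\mu$ in the limit (Proposition 2.9) |

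### 2.1. Adaptive Gradient Descent

The adaptive GD method of [8] is $x_{k+1}=x_k+(1+\hat\rho_k)r_k$, with $\hat\rho_0=0$ and $\hat\rho_k$ given by (2.1). We show that it matches the best constant step for the interval $[\mu,1]$.

**Theorem 2.1.** *Let $\kappa\ge4$, and suppose that $l\le\kappa/2$ or $L\le1-\mu/2$. Then*

$$\|r_k\|\le2g^k\|r_0\|\quad(k\ge0),\qquad g=\frac{1-\mu}{1+\mu}.$$

*Proof.* Normalize $a_0=1$. Step $j$ multiplies the component with eigenvalue $\lambda$ by $\phi_j(\lambda)=1-(1+\hat\rho_j)\lambda$. If $\hat\rho_j\le\nu$, then $|\phi_j|\le\nu$ on $[\mu,1]$. Hence $q_j,\hat\rho_j\le\nu$ for all $j$, as in [8, Lemma 2.4].

Put $h_j=\log(a_j/g^j)$ for $j\ge0$ and $h_j=0$ for $j<0$, so that $h_{j+1}\le h_j+\mu$. Fix $k\ge1$ and assume inductively that $h_j\le\log2$ for $j<k$. If $l=\infty$, we may replace it by $k$. For $j\ge1$,

$$\delta_j:=\log\frac{\hat\rho_j}{g}=\frac{h_j-h_{j-l}}l+\Big(\frac1j-\frac1l\Big)_+h_j. \tag{2.3}$$

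Split $r_k=r_k'+r_k''$ orthogonally, according to the following two ranges of eigenvalues.

**Case 1: $\lambda\le1-\mu/2$.** For $\lambda\ge1/2$ we have $|\phi_j(\lambda)|\le g$, because $g\ge3/5$ and $(2-\mu)(1-\mu/2)-1\le g$. For $\lambda\le1/2$,

$$0\le\phi_j(\lambda)\le\phi_j(\mu)=g\big(1+\mu(1-\hat\rho_j/g)\big).$$

This is at most $g(1+\mu)$, and at most $ge^{-\mu\delta_j}$ if $j\ge1$.

Let $i<k$ be the last index with $h_i\le0$, and sum (2.3) over $i<j<k$. All these $h_j$ are positive, and at most $l$ of the terms $-h_{j-l}/l$ do not cancel. Thus $\sum_{i<j<k}\delta_j\ge-\log2$. Propagating from $r_i$ gives

$$\|r_k'\|\le(1+\mu)2^\mu g^k\le1.5\,g^k.$$

**Case 2: $\lambda>1-\mu/2$.** If such eigenvalues occur, then $\mu l\le1/2$ by assumption. Here $|\phi_j(\lambda)|\le\max\{\mu/2,\hat\rho_j\}$. Now let $i<k$ be the last index with $\hat\rho_i\le\mu/2$. By (2.3),

$$h_i+\sum_{i<j<k}\delta_j\le\frac1l\sum_{t=0}^{l-1}(h_{k-1-t}+h_i-h_{i-t})+\log l\le\log2+\frac{\mu l}2+\log l.$$

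Therefore

$$\|r_k''\|\le\frac\mu2\,a_i\prod_{i<j<k}\hat\rho_j\le\frac{\mu l}{g}e^{1/4}g^k\le1.1\,g^k.$$

Since $1.5^2+1.1^2<4$, the induction is complete. ∎

### 2.2. Adaptive Accelerated Gradient Descent

The method below is the adaptive NAG iteration of [8], with the rate estimate specified in step 2.

**Algorithm 1 (adaptive NAG).** Given $x_0$, set $x_1=x_0-\nabla f(x_0)$. For $k=1,2,\dots$:

1. Compute $r_k=-\nabla f(x_k)$, the ratio $q_k$, and $\hat\rho_k$ from (2.1) or (2.2).
2. Set $\rho_k=\min\{\hat\rho_k,q_k\}$ and $\beta_k=\rho_k/(2-\rho_k)$.
3. Set $y_k=x_k+\beta_k(x_k-x_{k-1})$ and $x_{k+1}=y_k-\nabla f(y_k)$.

For (2.1) with $l=1$, the minimum is redundant and $\rho_k=q_k$. We call this the *one-step rule*. The momentum is not restricted to $[0,1]$. On (1.1), one gradient per iteration suffices, since $\nabla f(y_k)$ is a combination of $r_k$ and $r_{k-1}$. With $r_{-1}=r_0$ and $\beta_0=0$,

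$$r_{k+1}=B\big(r_k+\beta_k(r_k-r_{k-1})\big)\qquad(k\ge0). \tag{2.4}$$

#### 2.2.1. Positivity of the Slowest Mode

We first show that the component of $r_k$ with eigenvalue $\mu$ never changes sign, whatever the other components do to the momentum. The starting point is a quadratic version of the usual mechanical energy estimate for inertial methods (cf. [1]).

**Lemma 2.2.** *Let $S$ be symmetric with spectrum in $[0,1]$. Let $v_{-1}=v_0$, $d_k=v_k-v_{k-1}$, and $v_{k+1}=S(v_k+\gamma_kd_k)$ with $\gamma_k\in\mathbb R$. Put $K_k=d_k^TS(I-S)^\dagger d_k$, where $\dagger$ denotes the pseudoinverse, and*

$$D_{k+1}=\|v_k\|^2+\gamma_k^2K_k-\|v_{k+1}\|^2-K_{k+1}. \tag{2.5}$$

*Then $D_{k+1}\ge\|d_{k+1}\|^2$.*

*Proof.* Diagonalize $S$. Components with eigenvalue $1$ are constant and contribute zero to both sides. For an eigenvalue $t<1$, let $v$ and $w$ be the components of $v_k$ and $\gamma_kd_k$. The components of $v_{k+1}$ and $d_{k+1}$ are $v^+=t(v+w)$ and $d^+=tw-(1-t)v$. Expanding gives

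$$(v^+)^2+\frac t{1-t}(d^+)^2=t\Big(v^2+\frac t{1-t}w^2\Big). \tag{2.6}$$

The contribution to $D_{k+1}$ is therefore $(1-t)v^2+tw^2$, which is at least $(d^+)^2$ by convexity. ∎

The next lemma uses the particular form $\rho/(2-\rho)$ of the momentum. Define $\chi(t)=-\log(t(2-t))$, which is convex and nonnegative on $(0,2)$.

**Lemma 2.3.** *Let $v_0,\dots,v_J$ be nonzero vectors, and put $\theta_k=\|v_k\|/\|v_{k-1}\|$. Let $K_0=0$ and $K_1,\dots,K_J\ge0$. Suppose that*

$$\gamma_k=\frac{\tau_k}{2-\tau_k},\qquad 0\le\tau_k\le\theta_k\qquad(1\le k<J),$$

*and that $D_1,\dots,D_J$, defined by (2.5), are nonnegative. Put $\Delta_k=D_k/\|v_{k-1}\|^2$. Then for $1\le k\le J$ we have $\theta_k<\sqrt2$ and*

$$\sum_{j=1}^k\Big(\chi(\theta_j)+\tfrac12\log(1+\Delta_j)\Big)\le\log\frac{\|v_0\|}{\|v_k\|}. \tag{2.7}$$

*Proof.* Define

$$\epsilon_0=1,\qquad \epsilon_k=1-\frac{K_k}{(2-\theta_k)^2\|v_{k-1}\|^2}\le1.$$

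Suppose that $\epsilon_k>0$, and that $\theta_k<\sqrt2$ if $k\ge1$. Since $t/(2-t)$ is increasing on $[0,2)$, we have $\gamma_k^2K_k\le(1-\epsilon_k)\|v_k\|^2$. Then (2.5) gives

$$\theta_{k+1}^2+\frac{K_{k+1}}{\|v_k\|^2}+\Delta_{k+1}\le2-\epsilon_k.$$

Hence $\theta_{k+1}<\sqrt2$, and

$$(2-\theta_{k+1})^2\epsilon_{k+1}\ge2(1-\theta_{k+1})^2+\epsilon_k+\Delta_{k+1}\ge\epsilon_k(1+\Delta_{k+1})>0.$$

This closes the induction. Multiplying these inequalities and using $\epsilon_k\le1$, we obtain $\prod_{j\le k}(1+\Delta_j)\le\prod_{j\le k}(2-\theta_j)^2$. Since $\prod_{j\le k}\theta_j=\|v_k\|/\|v_0\|$, this is (2.7). ∎

Now run the slowest mode with the momenta chosen by the algorithm:

$$p_{-1}=p_0=1,\qquad p_{k+1}=\nu\big(p_k+\beta_k(p_k-p_{k-1})\big).$$

Put $\pi_k=p_k/p_{k-1}$ and $\sigma_k=1-\pi_k$. Then $\pi_1=\nu$ and, as long as the quantities are defined,

$$\pi_{k+1}=\nu\,\frac{2-\rho_k/\pi_k}{2-\rho_k},\qquad \sigma_{k+1}=\mu+\frac{\nu\beta_k\sigma_k}{\pi_k}. \tag{2.8}$$

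Dividing by a positive solution and passing to Riccati equations such as (2.8) are classical devices of oscillation theory [10, 15]. They work here because the division preserves the form of the momentum rule. This use of them, and the quantity $\epsilon_k$, were suggested by the first integrals of Neumann's oscillator on the sphere [13].

**Lemma 2.4.** *Algorithm 1 is well defined, and for all $k\ge1$,*

$$0<\pi_k\le\nu,\qquad q_k<\sqrt2\,\pi_k,\qquad a_k\le p_ka_0\le(1-\mu)^ka_0.$$

*The vectors $v_k=r_k/p_k$ satisfy the hypotheses of Lemmas 2.2 and 2.3 with $S=B/\nu$.*

*Proof.* Suppose that $x_0,\dots,x_k$ are defined and that $0<\pi_j\le\nu$ for $j\le k$. This holds for $k=1$. We have $v_1=Sv_0$. For $1\le j<k$, dividing (2.4) by $p_{j+1}$ gives

$$v_{j+1}=S\big(v_j+\gamma_j(v_j-v_{j-1})\big),\qquad \gamma_j=\frac{\nu\beta_jp_{j-1}}{p_{j+1}}=\frac{\rho_j/\pi_j}{2-\rho_j/\pi_j}.$$

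The spectrum of $S$ lies in $[0,1]$, and $\tau_j:=\rho_j/\pi_j\le q_j/\pi_j=\theta_j$. Lemmas 2.2 and 2.3 with $J=k$ yield $\theta_k<\sqrt2$ and $\|v_k\|\le\|v_0\|$. In particular,

$$0<\rho_k\le\rho_k/\pi_k<\sqrt2.$$

So the next step is defined, and (2.8) gives $0<\pi_{k+1}\le\nu$. ∎

#### 2.2.2. The Optimal Rate

We can now prove the main result.

**Theorem 2.5.** *For every problem (1.1) and every $x_0$, Algorithm 1 with the one-step rule satisfies*

$$\sum_{j=k}^\infty\|r_j\|^2\le64\sqrt\kappa\,(1-\sqrt\mu)^{2k}\|r_0\|^2\qquad(k\ge0). \tag{2.9}$$

*In particular, $\|r_k\|\le8\kappa^{1/4}(1-\sqrt\mu)^k\|r_0\|$. For $0<\varepsilon<1$, the test $\|r_j\|\le\varepsilon\|r_0\|$ is met within $\sqrt\kappa\,(1+\log(8/\varepsilon))+1$ iterations.*

*Proof.* Write $\theta_k=q_k/\pi_k$ and define

$$E_k=\frac{a_{k-1}^2\pi_k^2}{\sigma_k}\qquad(k\ge1).$$

Lemma 2.4 gives $\mu\le\sigma_k<1$ and $a_k^2=\theta_k^2\sigma_kE_k\le2\sigma_kE_k$. Since $\rho_k=q_k$, the first identity in (2.8) gives

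$$q_k(2-q_k)=\frac{\nu\pi_k}{\pi_{k+1}}\,\theta_k(2-\theta_k)\le\frac{\nu\pi_k}{\pi_{k+1}}.$$

Multiplying by $\beta_k$ and using the second identity, we get

$$q_k^2\le\frac{\pi_k^2(\sigma_{k+1}-\mu)}{\sigma_k\pi_{k+1}}.$$

Equivalently,

$$E_{k+1}\le(1-\sigma_{k+1})\Big(1-\frac\mu{\sigma_{k+1}}\Big)E_k. \tag{2.10}$$

We use (2.10) in three ways.

(a) Since $\sigma+\mu/\sigma\ge2\sqrt\mu$, we have $E_{k+1}\le\rho_*^2E_k$.

(b) Keeping only the first factor gives $\sigma_{k+1}E_{k+1}\le\sigma_{k+1}E_k\le E_k-E_{k+1}$. Hence

$$\sum_{j\ge k}a_j^2\le2\sum_{j\ge k}\sigma_jE_j\le4E_k.$$

(c) Keeping only the second factor gives

$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{\mu}{\sigma_{k+1}E_{k+1}}=\frac\mu{a_k^2\pi_{k+1}^2}\ge\frac{\mu}{\nu^2a_0^2}=\frac1{E_1}.$$

Hence $E_k\le\nu^2a_0^2/(\mu k)$.

Put $s=\sqrt\mu$ and $M=\lfloor(1+s)/(2s)\rfloor$, so that $1\le M\le1/s$. From $M-1\le\rho_*/(2s)$ and $1/\rho_*\le e^{s/\rho_*}$ we get $\rho_*^{-2(M-1)}\le e$. Also $s>1/(2M+1)$, and $(1+s)^2/s$ decreases on $(0,1]$, so

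$$\frac{(1+s)^2}{sM}\le\frac{4(M+1)^2}{M(2M+1)}\le\frac{16}3.$$

Since $\nu=\rho_*(1+s)$, (c) yields $E_M\le\frac{16e}{3s}\rho_*^{2M}a_0^2$. By (a) and (b),

$$\sum_{j\ge k}a_j^2\le\frac{58}s\,\rho_*^{2k}a_0^2\qquad(k\ge M).$$

For $k<M$, the additional terms $a_k^2,\dots,a_{M-1}^2$ sum to at most $Ma_0^2\le(e/s)\rho_*^{2k}a_0^2$. This proves (2.9).

Finally, (2.9) shows that one of the $\lceil\sqrt\kappa\rceil$ consecutive indices starting at $k$ has $a_j\le8\rho_*^ka_0$. Taking $k=\lceil\sqrt\kappa\log(8/\varepsilon)\rceil$ gives the iteration count. ∎

**Remark 2.6 (sharpness).** Let $r_0$ be an eigenvector for $\mu$. Then $q_k=\pi_k$, and (2.8) becomes the linear recurrence $\nu/a_{k+1}=2/a_k-1/a_{k-1}$. Its solution is

$$a_k=\frac{2a_0}{(1-\sqrt\mu)^{-k}+(1+\sqrt\mu)^{-k}}\ge\rho_*^ka_0.$$

The left side of (2.9) is then at least $\frac12\sqrt\kappa\,\rho_*^{2k}a_0^2$. Thus (2.9) is sharp within a factor $128$ for all $k$ and $\mu$.

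On the same data and with the same first step, NAG with the optimal constant momentum $(1-\sqrt\mu)/(1+\sqrt\mu)$ has a double characteristic root. It gives $a_k=(1+k\sqrt\mu)\rho_*^ka_0$. Its worst-case value of the sum in (2.9) is therefore at least $(1+k\sqrt\mu)^2/128$ times that of the adaptive method.

#### 2.2.3. Averaged Estimates

We next allow both estimators and all windows. Part (ii) below is the conclusion of [8, Theorem 2.8], with a computable estimate in place of the spectral radius.

**Theorem 2.7.** *Run Algorithm 1 on (1.1) with either (2.1) or (2.2).*

*(i) If $l<\infty$, then for all $k\ge0$,*

$$\|r_k\|\le(e\kappa)^{1/72}\exp\Big(-\frac{k}{(2l+4)\sqrt\kappa}\Big)\|r_0\|.$$

*(ii) Let $1\le l\le\infty$. If $r_0$ has a nonzero component in the eigenspace of $\mu$, then*

$$\lim_{k\to\infty}\rho_k=\lim_{k\to\infty}\frac{\|r_k\|}{\|r_{k-1}\|}=1-\sqrt\mu.$$

If that component vanishes and $r_1\neq0$, restriction to an invariant subspace gives (ii) with $\mu$ replaced by the smallest eigenvalue present in $r_0$.

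*Proof.* For $j\ge2$, the number $N_j^2/N_{j-1}^2$ is a weighted average of $q_j^2$ and $q_{j-1}^2$. Also $N_1/N_0\ge q_1$. So both estimators satisfy

$$\min_{\max\{1,j-l\}\le i\le j}q_i\le\rho_j\le q_j. \tag{2.11}$$

They also satisfy $\liminf\rho_j\ge\liminf q_j$. For $l=\infty$ this follows by taking Cesàro means of the logarithms.

**Part (i).** Fix $k\ge1$ and put $\Gamma=\log(a_0/a_k)\ge0$. Apply Lemmas 2.2 and 2.3 directly to (2.4), with $v_j=r_j$ and $S=B$. This gives

$$\|r_j-r_{j-1}\|^2\le\Delta_ja_{j-1}^2,\qquad \sum_{j=1}^k\Big(\chi(q_j)+\tfrac12\log(1+\Delta_j)\Big)\le\Gamma. \tag{2.12}$$

We use these bounds to control the increases of $q_j$. The unit vectors $u_j=r_j/a_j$ satisfy

$$\|u_j-u_{j-1}\|\le\|q_ju_j-u_{j-1}\|+|1-q_j|\le2\sqrt{\Delta_j}.$$

With $t=\rho_j/q_j\in(0,1]$, we have $r_{j+1}=a_jB(2u_j-tu_{j-1})/(2-\rho_j)$ and

$$\|2u_j-tu_{j-1}\|^2=(2-t)^2+2t\|u_j-u_{j-1}\|^2\le(2-t)^2(1+8\Delta_j).$$

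Therefore

$$\frac{q_{j+1}}{q_j}\le\frac{t(2-t)}{\rho_j(2-\rho_j)}\sqrt{1+8\Delta_j}\le e^{\omega_j},\qquad \omega_j:=\chi(\rho_j)+4\log(1+\Delta_j)\ge0.$$

By convexity and nonnegativity, $\chi(\rho_j)$ is at most the sum of $\chi(q_i)$ over the window in (2.11). Thus (2.12) gives

$$\sum_{j\le k}\omega_j\le\max\{l+1,8\}\,\Gamma\le(l+7)\Gamma.$$

By (2.11) again, $\log(q_j/\rho_j)\le\sum_{i=\max\{1,j-l\}}^{j-1}\omega_i$. Each $\omega_i$ occurs in at most $l$ of these sums. Since $\beta_j\ge\rho_j^2$, we obtain

$$\sum_{j=1}^k\log\frac1{\beta_j}\le2\big(1+l(l+7)\big)\Gamma\le c^2\Gamma,\qquad c:=2l+4. \tag{2.13}$$

Next, (2.8) and $\pi_j\le\nu$ give

$$\beta_j\le\frac{\sigma_{j+1}-\mu}{\sigma_j}\le\frac{\sigma_{j+1}}{\sigma_j}e^{-\mu/\sigma_{j+1}}.$$

Take logarithms and sum over $j\le k$. Using (2.13), $\sigma_1=\mu$, and $\sigma_{k+1}<1$, we get

$$\sum_{j=1}^k\frac\mu{\sigma_j}\le c^2\Gamma+\log(e\kappa).$$

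Lemma 2.4 also gives $\sum_{j\le k}\sigma_j\le\log(1/p_k)\le\Gamma$. By the Cauchy–Schwarz inequality,

$$\mu k^2\le\Gamma\big(c^2\Gamma+\log(e\kappa)\big)\le\Big(c\Gamma+\frac{\log(e\kappa)}{2c}\Big)^2.$$

Solving for $\Gamma$ and using $2c^2\ge72$ proves (i).

**Part (ii).** Now take $v_k=r_k/p_k$ as in Lemma 2.4. Its component in the eigenspace of $\mu$ is constant and nonzero. So the method does not stop, and the right side of (2.7) is bounded. Hence $\Delta_k\to0$. Lemma 2.2 gives $(1-\theta_k)^2\le\Delta_k$, and therefore $\theta_k=q_k/\pi_k\to1$.

Let $\underline\pi$ and $\overline\pi$ be the lower and upper limits of $\pi_k$. The function

$$\Phi(\pi,\rho)=\nu\,\frac{2-\rho/\pi}{2-\rho}$$

increases in $\pi\in(0,1)$ and decreases in $\rho\in(0,2)$. By (2.8),

$$\pi_{k+1}\ge\Phi(\pi_k,q_k)=\nu\,\frac{2-\theta_k}{2-\theta_k\pi_k}.$$

It follows that $\underline\pi(2-\underline\pi)\ge\nu$, so $\underline\pi\ge\rho_*$. Consequently $\liminf\rho_k\ge\rho_*$. Since $\nu=\rho_*(2-\rho_*)$,

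$$\overline\pi\le\Phi(\overline\pi,\rho_*)=\rho_*\big(2-\rho_*/\overline\pi\big).$$

This says $(\overline\pi-\rho_*)^2\le0$. Thus $\pi_k$ and $q_k$ converge to $\rho_*$. So does $\rho_k$, because $\rho_k\le q_k$. ∎

**Remark 2.8.** Lemma 2.4 fails for averaged estimates if the cap by $q_k$ is removed. Take $n=1$, $r_0=1$, and $\rho_1=q_1$, and use (2.2) with $l=1$ and no cap for $k\ge2$. As $\nu\to0$, substitution in (2.4) gives $r_2=\nu^2/2+O(\nu^3)$, $r_3=O(\nu^4)$, and $r_4=-\nu^4/8+O(\nu^5)$. The slowest mode changes sign.

For the full-history average, the optimal asymptotic rate holds even without the cap.

**Proposition 2.9.** *In Algorithm 1, take $\rho_1=q_1$ and $\rho_k=(N_k/N_0)^{1/k}$ for $k\ge2$, as in [8]. Then $\limsup_k\|r_k\|^{1/k}\le1-\sqrt\mu$ on (1.1).*

*Proof.* If $0\le\beta_j\le1$ for $j<k$, then Lemma 2.2 with $S=B$ shows that $a_j^2+K_j$ is nonincreasing for $j\le k$. Hence $\rho_k\le1$, and by induction this holds for all $k$. We may assume that the method does not stop.

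Restrict $B$ to its range, which contains $r_k$ for $k\ge1$. Let $T(\rho)$ be the matrix mapping $(r_k,r_{k-1})$ to $(r_{k+1},r_k)$ when $\rho_k=\rho$. It is continuous on $[0,1]$ and invertible for $\rho>0$.

Fix $\bar\rho\in(\rho_*,1)$. For $\rho\in[\bar\rho,1]$ we have $\rho(2-\rho)>\nu$. The $2\times2$ block of $T(\rho)$ for an eigenvalue $\lambda$ of $A$ then has complex eigenvalues of modulus $\sqrt{(1-\lambda)\rho/(2-\rho)}<\rho$. By compactness, there is an integer $J$ with $\|T(\rho)^J\|\le\rho^J/3$ on $[\bar\rho,1]$.

Suppose that $k$ is large and $\rho_k\ge\bar\rho$. Both $T$ and $T^{-1}$ are bounded on $[\bar\rho/2,1]$, and $\rho_{j+1}^{j+1}=\rho_j^jN_{j+1}/N_j$. So, successively, $\rho_j=\rho_k+O(1/k)$ for $k\le j\le k+J$. By continuity, $N_{k+J}\le\rho_k^JN_k/2$, that is,

$$\rho_{k+J}\le2^{-1/(k+J)}\rho_k.$$

If instead $\rho_k<\bar\rho$, boundedness of $T$ gives $\rho_{k+J}\le\bar\rho+o(1)$. The harmonic series diverges along each residue class modulo $J$, so these two bounds imply $\limsup\rho_k\le\bar\rho$. Let $\bar\rho\downarrow\rho_*$ and use $a_k\le\rho_k^kN_0$. ∎

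## 3. Nonlinear Problems

Lemma 2.3 needs only the sign of $D_k$, so the analysis tolerates small nonlinear terms. Compared with the local theorem in [5], the next result needs no condition on the direction of $x_0-x^*$. Its rate can be taken arbitrarily close to the optimally tuned local rate.

**Theorem 3.1.** *Let $f$ be $C^2$ near a point $x^*$ with $\nabla f(x^*)=0$. Let $\mu>0$ be any number such that the spectrum of $A=\nabla^2f(x^*)$ lies in $(\mu,1]$. Then for all $x_0$ sufficiently close to $x^*$, Algorithm 1 with the one-step rule converges to $x^*$ and satisfies (2.9).*

*Proof.* Put $S=(I-A)/\nu$ and $t=\|S\|<1$. Choose $\delta>0$ with

$$\sqrt t+\frac{4\delta}{\nu\sqrt{1-t}}\le1.$$

Let $U$ be a small ball about $x^*$ on which $\|\nabla f(x)\|\ge\mu\|x-x^*\|$. Suppose that $x_{k-1},x_k\in U$ and $q_k<\sqrt2$. Then $\beta_k<3$ and $\beta_ka_{k-1}=a_k/(2-q_k)<2a_k$, so $\|y_k-x^*\|\le6a_k/\mu$.

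Linearize $\nabla f$ about $x^*$ at the points $x_{k-1}$, $x_k$, $y_k$, and $x_{k+1}$. The error at $x_{k-1}$ is multiplied by $\beta_k$, so all four errors are $o(a_k)$ as $U$ shrinks. For small enough $U$ we therefore have

$$\|x_{k+1}-x^*\|\le\frac{7a_k}{\mu},\qquad \big\|r_{k+1}-B\big(r_k+\beta_k(r_k-r_{k-1})\big)\big\|\le\delta a_k. \tag{3.1}$$

The same bounds hold for $k=0$.

Define $p_k$, $v_k=r_k/p_k$, $d_k$, $\gamma_k$, $K_k$, and $D_k$ as before. Repeat the induction of Lemma 2.4 with the additional hypotheses that $x_j\in U$ and $D_j\ge0$ up to index $k$. Lemma 2.3 and (2.8) give

$$q_k<\sqrt2\,\pi_k,\qquad a_k\le p_ka_0\le a_0,\qquad \nu/4<\pi_{k+1}\le\nu.$$

For $k=0$ we use $\pi_1=\nu$ instead. If $a_0$ is small enough, (3.1) gives $x_{k+1}\in U$. It also gives

$$v_{k+1}=S(v_k+\gamma_kd_k)+\zeta,\qquad \|\zeta\|\le4\delta\|v_k\|/\nu.$$

By (2.6) and the triangle inequality,

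$$\big(\|v_{k+1}\|^2+K_{k+1}\big)^{1/2}\le\sqrt t\,\big(\|v_k\|^2+\gamma_k^2K_k\big)^{1/2}+\frac{\|\zeta\|}{\sqrt{1-t}}\le\big(\|v_k\|^2+\gamma_k^2K_k\big)^{1/2}.$$

Thus $D_{k+1}\ge0$, and the induction continues.

The proof of Theorem 2.5 uses only (2.8) and the scalar inequalities of Lemma 2.4, so (2.9) follows. Finally, $\|x_k-x^*\|\le a_k/\mu\to0$. ∎

## 4. Conclusion

On quadratics, the ratio of two consecutive residual norms is enough to give the adaptive Nesterov method of [8] the optimally tuned rate $1-\sqrt\mu$. The bound is global and sharp up to an absolute constant, and it lowers the guaranteed iteration count in that framework from $O(\kappa\log(1/\varepsilon))$ to $\sqrt\kappa\log(1/\varepsilon)+O(\sqrt\kappa)$. The proof rests on the fact that the momentum rule keeps its form when the residual is divided by its slowest mode.

Our results do not cover the stacked estimator (2.2) with a finite window and no cap, the uncapped estimator (2.1) for NAG with $l>1$, the adaptive heavy-ball method of [8], or global convergence beyond quadratics. Remark 2.8 shows that the first of these needs an argument that allows sign changes.
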